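\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\halpha}{\widehat{\alpha}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tI}{\widetilde{I}}
\newcommand{\tkappa}{\widetilde{\kappa}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
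\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Pro}{Proposition.}[section]
\newtheorem{Def}{Definition.}[section]
\theorembodyfont{\rm}
\newtheorem{Rem}{Remark.}[section]

\begin{document}

\begin{center}
{\bfseries\Large Large deviations of CLS estimators\\[1mm]
for nonprimitive unstable INAR(2) models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove large deviation principles for the conditional least squares estimator in the two nonprimitive unstable INAR(2) models, for innovations with tails heavier than Gaussian. In the model with a Dickey--Fuller limit the speed is $n^{2/3}$ for negative binomial and $(n\log n)^{2/3}$ for Poisson innovations, and the rate function is explicit.
\end{abstract}

\section{Introduction and main results}

Integer-valued autoregressive (INAR) models describe a series of counts by thinning the earlier counts and adding an independent innovation. They go back to McKenzie \cite{McK} and Al-Osh and Alzaid \cite{AA}. We use the second order model of Du and Li \cite{DL}. Its autoregressive parameter $(\alpha,\beta)$ is called unstable if $\alpha+\beta=1$. The unstable parameters form a segment, whose interior points are called primitive and whose endpoints $(1,0)$ and $(0,1)$ are called nonprimitive.

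Barczy, Isp\'any and Pap \cite{BIP1} found the limit laws of the conditional least squares (CLS) estimator at the two endpoints. At $(1,0)$ the error has order $n^{-1/2}$ and a normal limit. At $(0,1)$ it has order $n^{-1}$ and a Dickey--Fuller limit. In \cite{BIP2} they treated the whole segment with unknown innovation mean, and Lu and Isp\'any \cite{LI} recently studied weighted estimators and unit root tests in its interior.

It is observed in \cite[Remark 1.3]{BIP1} that both limit laws live on the line $x+y=0$. So in either model the estimator moves along the line that leads to the other one. This suggests the question of the present paper. \emph{How likely is the estimator to travel a fixed distance along this line, and so to mistake a nonprimitive model for a primitive one, or for the other nonprimitive one?}

Large deviations of autoregressive estimators are well understood for Gaussian noise. Bercu, Gamboa and Rouault \cite{BGR} treated the stable case. Bercu \cite{Ber} showed that the Yule--Walker estimator obeys a large deviation principle with speed $n$ in the unstable and explosive cases as well. For the Ornstein--Uhlenbeck process, see Bercu, Coutin and Savy \cite{BCS} and Bercu and Richou \cite{BR}. For non-Gaussian noise, moderate deviation principles are available in stable and nearly unstable models, see Worms \cite{Wor}, Miao, Wang and Yang \cite{MWY} and Pro\"{\i}a \cite{Pro}. We know of no large deviation principle for a least squares estimator at a unit root with non-Gaussian noise.

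It turns out that the Gaussian speed is wrong for the usual unbounded count distributions. If the innovation tail is roughly $\exp(-t^p)$ with $0<p<2$, then the speed at $(0,1)$ is roughly $n^{2p/(p+2)}$. This is our main result, Theorem \ref{01main}. For $p=1$ we compute the rate function and identify the innovations that cause the error. The same proof covers the classical Dickey--Fuller regression with symmetric noise.

We write $\ZZ_+=\{0,1,\dots\}$ and $\NN=\{1,2,\dots\}$.

\begin{Def}
A zero start INAR(2) process with parameter $(\alpha,\beta)\in[0,1]^2$ is defined by $X_{-1}=X_0=0$ and
\[
 X_k=\sum_{j=1}^{X_{k-1}}\xi_{k,j}+\sum_{j=1}^{X_{k-2}}\eta_{k,j}+\vare_k,\qquad k\in\NN.
\]
Here the variables $\xi_{k,j}$, $\eta_{k,j}$, $\vare_k$ are independent, $\xi_{k,j}$ and $\eta_{k,j}$ are Bernoulli with means $\alpha$ and $\beta$, and the innovations $\vare_k$ have a common law on $\ZZ_+$.
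\end{Def}

Our only assumption on the innovations is the following.
\begin{itemize}
\item[(H)] The function $h(t):=-\log\PP(|\vare_1|\geq t)$, $t\geq0$, is finite and regularly varying at infinity with index $p\in(0,2)$.
\end{itemize}
Under (H) all moments are finite. Put $\mu:=\EE\vare_1$ and $\sigma^2:=\operatorname{Var}\vare_1>0$. Both the Poisson laws, where $h(t)\sim t\log t$, and the negative binomial laws, where $h(t)\sim\lambda t$ for some $\lambda>0$, satisfy (H) with $p=1$.

As in \cite{BIP1}, the mean $\mu$ is known, and a CLS estimator $(\halpha_n,\hbeta_n)$ is any measurable minimizer of
\[
 \sum_{k=1}^n(X_k-\alpha'X_{k-1}-\beta'X_{k-2}-\mu)^2,\qquad(\alpha',\beta')\in\RR^2 .
\]

Random vectors $Z_n$ satisfy the large deviation principle (LDP) with speed $a_n\to\infty$ and good rate function $J$ if the sets $\{J\leq c\}$ are compact and, for every Borel set $B$,
\[
 -\inf_{B^\circ}J\leq\liminf_{n\to\infty}\frac{\log\PP(Z_n\in B)}{a_n}
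 \leq\limsup_{n\to\infty}\frac{\log\PP(Z_n\in B)}{a_n}\leq-\inf_{\overline B}J .
\]

Let $\cU$ be the set of real sequences $u=(u_i)_{i\in\ZZ_+}$ with finitely many nonzero terms, and let $\cU_+$ consist of the nonnegative ones. Put $\|u\|_p:=(\sum_i|u_i|^p)^{1/p}$, and note that $\|u\|_2\leq\|u\|_p$. One should think of $u_i$ as the rescaled innovation at time $n-i$. For the first model we need
\begin{gather*}
 \tN(u):=\sum_{i\geq0}u_iu_{i+1},\qquad \tQ(u):=\sum_{i\geq1}u_i^2,\\
 \tkappa(x):=\sup\{\tN(u)-x\tQ(u):u\in\cU_+,\ \|u\|_p=1\},\qquad x>0 .
\end{gather*}

\begin{Thm}\label{10main}
Let $(\alpha,\beta)=(1,0)$ and assume (H). Then $(\halpha_n-1,\hbeta_n)$ satisfies the LDP with speed $h(\sqrt n)$. The rate function is good, is infinite off the line $x+y=0$, and equals $\tI(x)$ at $(x,-x)$. Here $\tI(x)=\infty$ for $x<0$, $\tI(0)=0$, and
\[
 \tI(x)=\left(\frac{(\mu^2+4\sigma^2)x}{4\tkappa(x)}\right)^{p/2},\qquad x>0 .
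\]
If $p=1$, then $\tI(x)=\sqrt{(\mu^2+4\sigma^2)x(1+x)}$ for $x\geq0$. Moreover, for all $x>0$ and $0<q<\min(p,1)$,
\begin{equation}\label{10inward}
 \PP(\halpha_n\leq1-x)\leq\exp(-n^q)\qquad\text{for all large $n$.}
\end{equation}
\end{Thm}

Theorem \ref{10main} is proved in Section \ref{sec10}. For the second model put
\begin{gather}
 s_i(u):=\sum_{j\geq i}(-1)^ju_j,\qquad N(u):=\frac{\|u\|_2^2-s_0(u)^2}{2},\qquad Q(u):=\sum_{i\geq1}s_i(u)^2,\nonumber\\
 F_x(u):=\sgn(x)N(u)-|x|Q(u),\nonumber\\
 \kappa(x):=\sup\{F_x(u):u\in\cU_+,\ \|u\|_p=1\},\qquad x\ne0 .\label{kappa}
\end{gather}
Choose $b_n>0$, and define $a_n$, by
\begin{equation}\label{speed}
 b_n^2\,h(b_n)\sim n^2,\qquad a_n:=n^2/b_n^2\sim h(b_n).
\end{equation}
By \cite[Theorem 1.5.12]{BGT} this is possible, and $b_n=n^{2/(p+2)+o(1)}$, $a_n=n^{2p/(p+2)+o(1)}$.

\begin{Thm}\label{01main}
Let $(\alpha,\beta)=(0,1)$ and assume (H). Then $(\halpha_n,\hbeta_n-1)$ satisfies the LDP with speed $a_n$. The rate function is good, is infinite off the line $x+y=0$, and equals $I(x)$ at $(x,-x)$. Here $I(0)=0$ and
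\begin{equation}\label{rate}
 I(x)=\frac{p+2}{2}\left(\frac{\sigma^2|x|}{4p\,\kappa(x)}\right)^{p/(p+2)}\in(0,\infty),\qquad x\ne0 .
\end{equation}
If $p=1$, then
\[
 I(x)=\begin{cases}
 \dfrac32\Big(\sigma^2x(1+x)\Big)^{1/3},&x\geq0,\\[3mm]
 \dfrac32\Big(\dfrac{\sigma^2|x|}{2}\big(\sqrt{|x|}+\sqrt{1+|x|}\big)^2\Big)^{1/3},&x<0 .
 \end{cases}
\]
\end{Thm}

\begin{Rem}
For negative binomial innovations one can take $a_n=(\lambda n)^{2/3}$. For Poisson innovations one can take $a_n=(\frac23n\log n)^{2/3}$, so that at $(0,1)$
\[
 \log\PP(\halpha_n\geq x)\sim-\big(\tfrac32\mu x(1+x)\big)^{1/3}(n\log n)^{2/3},\qquad x>0 .
\]
For every $p\in(0,2)$ we have $2p/(p+2)<\min(p,1)$. By \eqref{10inward}, a fixed error \emph{towards the primitive models} is therefore much more likely at $(0,1)$ than at $(1,0)$. This reverses the order suggested by the rates of convergence $n$ and $\sqrt n$.
\proofend
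\end{Rem}

\begin{Rem}
The speed comes from two rare events that occur together. The differences $X_k-X_{k-1}$ stay unusually small, so that their sum of squares has order $b^2\ll n^2$. This costs about $n^2/b^2$ in the exponent. In addition, a few innovations have order $b$, which costs about $h(b)$. Relation \eqref{speed} balances the two costs.

The ingredients are known separately. The dominance of a few large summands goes back to Nagaev \cite{Nag}, and Bordenave and Caputo \cite{BC} use it for random matrices in the same range $0<p<2$. Cutting a confined walk into blocks on the diffusive scale is the method of Mogul'skii \cite{Mog}. A balance between confinement and large values also appears for random walks in random scenery, see Gantert, K\"onig and Shi \cite{GKS}. Here both costs are paid by the same sequence of innovations. Proposition \ref{key} shows that they add.
\proofend
\end{Rem}

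For $p=1$ the error determines the end of the sample. Put
\[
 r(y):=\big(\sqrt{1+y}-\sqrt y\big)^2\in(0,1),\qquad y>0,
\]
and define the sequence $v(x)=(v_i(x))_{i\in\ZZ_+}$ by
\[
 v(x):=\begin{cases}
 \dfrac{1}{2+2x}\,(1+2x,\,1,\,0,\,0,\dots),&x>0,\\[3mm]
 (1-r)\,(1,\,0,\,r,\,0,\,r^2,\,0,\dots)\quad\text{with }r=r(|x|),&x<0 .
 \end{cases}
\]

\begin{Thm}\label{shape}
Let $(\alpha,\beta)=(0,1)$, assume (H) with $p=1$, and let $x\neq0$. Then for all $i\in\ZZ_+$ and $\theta>0$,
\[
 \PP\left(\Big|\frac{\vare_{n-i}}{b_n}-\frac23I(x)v_i(x)\Big|>\theta\ \Bigg|\ \frac{\halpha_n}{x}\geq1\right)\to0
 \qquad\text{as $n\to\infty$.}
\]
\end{Thm}

Thus a positive error comes with one large innovation in each of the two independent walks $(X_{2k})$ and $(X_{2k-1})$. A negative error comes with a geometrically growing burst in just one of them.

The last result concerns real-valued noise.

\begin{Thm}\label{DF}
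Let $(\vare_k)_{k\in\NN}$ be i.i.d.\ symmetric real random variables satisfying (H). Put $Z_k:=\vare_1+\dots+\vare_k$ and $\widehat\varrho_n:=\sum_{k=1}^nZ_kZ_{k-1}/\sum_{k=1}^nZ_{k-1}^2$, with $0/0:=1$. Then $\widehat\varrho_n-1$ satisfies the LDP with speed $a_n$ and good rate function $x\mapsto I^*(-x)$, where $I^*$ is defined like $I$, with $\cU$ in place of $\cU_+$ in \eqref{kappa}. If $p=1$, as for Laplace noise, then
\[
 I^*(-x)=\begin{cases}
 \frac32\big(\sigma^2|x|(1+|x|)\big)^{1/3},&x\leq0,\\[1mm]
 \frac32\big(\frac12\sigma^2x\,(1+x+\sqrt{x^2+2x})\big)^{1/3},&x>0 .
 \end{cases}
\]
\end{Thm}

Section \ref{secCLS} gives tail estimates and reduces the CLS estimator to a ratio of quadratic forms. Section \ref{sec10} treats the case $(1,0)$. Section \ref{sec01} treats the case $(0,1)$ and contains the proofs of Theorems \ref{01main}--\ref{DF}.

\section{CLS estimators and tail estimates}\label{secCLS}

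Given a speed $a_n$, we call a sequence of events $E_n$ \emph{$c$-rare} if $\limsup_{n}a_n^{-1}\log\PP(E_n)\leq-c$. A finite union of $c$-rare events is $c$-rare. Random vectors $Z_n$ and $Z_n'$ are \emph{exponentially equivalent} if $\{\|Z_n-Z_n'\|>\gamma\}$ is $c$-rare for all $c,\gamma>0$. An LDP with a good rate function then passes from one sequence to the other \cite[Theorem 4.2.13]{DZ}. We will also use the elementary bound
\begin{equation}\label{mgf}
 \EE\ee^{\theta Z}\leq\exp\big(\theta\EE Z+\theta^2\EE(Z^2\ee^{\theta Z})\big),\qquad Z\geq0,\quad\theta>0 .
\end{equation}

\begin{Lem}\label{tails}
Let $(\vare_k)$ be i.i.d.\ real random variables satisfying (H), and let $t_n\geq\sqrt n$. For the speed $h(t_n)$ and all $c,\gamma>0$ the following hold.
\begin{itemize}
\item[(i)] For $z\geq0$, we have $\PP(z\leq|\vare_1|/t_n<z+\gamma)=\exp(-(z^p+o(1))h(t_n))$.
\item[(ii)] For $M\in\NN$, the event $\{\sum_{k=1}^M|\vare_k/t_n|^p\geq c\}$ is $c$-rare.
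\item[(iii)] For all sufficiently small $\eta>0$, the event
$\{\sum_{k=1}^n\min(\vare_k^2,\eta^2t_n^2)>n\EE\vare_1^2+\gamma t_n^2\}$ is $c$-rare.
\item[(iv)] If $n=o(t_n^2)$, there are $R,\eta>0$ such that, outside a $c$-rare event,
\[
 \sum_{k=1}^n\vare_k^2\leq R^2t_n^2,\qquad\sum_{k=1}^n|\vare_k|\min(|\vare_k|,\eta t_n)\leq\gamma t_n^2 .
\]
\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
Part (i) follows from $h(zt_n)/h(t_n)\to z^p$.

For (ii), fix $L\in\NN$ and round each $\min(|\vare_k/t_n|^p,c)$ down to a multiple of $c/L$. This covers the event by finitely many events $\{|\vare_k/t_n|^p\geq c_k\text{ for all }k\leq M\}$ with $\sum_kc_k\geq c-Mc/L$. By independence each is $(c-Mc/L)$-rare. Let $L\to\infty$.

For (iii), put $Z:=\min(\vare_1^2,\eta^2t_n^2)$ and $\theta_n:=h(\eta t_n)/(4\eta^2t_n^2)$, so that $\theta_n\to0$. By Potter's bound \cite[Theorem 1.5.6]{BGT} there is $z_0$ with $h(z')/z'^2\leq2h(z)/z^2$ for $z_0\leq z\leq z'$. Hence $\theta_nZ\leq1+h(|\vare_1|)/2$ for large $n$, and
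\[
 \EE(Z^2\ee^{\theta_nZ})\leq\sum_{j\geq0}(j+1)^4\,\ee^{1+h(j+1)/2-h(j)}=:C<\infty .
\]
By \eqref{mgf} and Markov's inequality, the probability in question is at most $\exp(-\gamma\theta_nt_n^2+Cn\theta_n^2)$. Since $n\leq t_n^2$, the event is $(\gamma\eta^{p-2}/4)$-rare. This suffices because $p<2$.

For (iv), use (iii) to choose $\eta_0$ such that $\sum_{k\leq n}\min(\vare_k^2,\eta_0^2t_n^2)\leq\gamma t_n^2/2$ outside a $c$-rare event. The probability that at least $M$ of $|\vare_1|,\dots,|\vare_n|$ exceed $\eta_0t_n$ is at most $n^M\ee^{-Mh(\eta_0t_n)}$. The probability that one of them exceeds $R_0t_n$ is at most $n\ee^{-h(R_0t_n)}$. As $\log n=o(h(t_n))$, both events are $c$-rare if $M$ and $R_0$ are large. Outside these three events, the two sums are at most $(\gamma/2+MR_0^2)t_n^2$ and $(\gamma/2+MR_0\eta)t_n^2$. Take $\eta:=\gamma/(2MR_0)$.
\proofend

\medskip
In the rest of this section the innovations are counts, so $\mu>0$. Put $Y_k:=\vare_1+\dots+\vare_k$, with $\vare_0=Y_0=Y_{-1}=0$, and
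\[
 G_n(\gamma):=\Big\{\max_{0\leq k\leq n}|Y_k-\mu k|\leq\gamma n\Big\}.
\]

\begin{Lem}\label{LLN}
Assume (H). If $\gamma>0$ and $0<q<\min(p,1)$, then $\PP(G_n(\gamma)^{\mathrm c})\leq\exp(-n^q)$ for large $n$. In particular, $G_n(\gamma)^{\mathrm c}$ is $c$-rare for every $c$, at each of the speeds $h(\sqrt n)$ and $a_n$.
\end{Lem}

\noindent{\bf Proof.}
Take $q<q'<\min(p,1)$ and $\theta:=n^{q'-1}$. Then $\theta\min(\vare_1,n)\leq\vare_1^{q'}$, and $\EE(\vare_1^2\exp(\vare_1^{q'}))<\infty$. By \eqref{mgf}, for $k\leq n$,
\[
 \PP\Big(\sum_{j=1}^k\min(\vare_j,n)>\mu k+\gamma n\Big)\leq\exp(-\gamma\theta n+C\theta^2n)=\exp\big(-(\gamma+o(1))n^{q'}\big).
\]
The same bound holds for $\PP(Y_k<\mu k-\gamma n)$, because $\EE\ee^{-\theta\vare_1}\leq\exp(-\theta\mu+\theta^2\EE\vare_1^2)$. Sum over $k$ and add $\PP(\max_{k\leq n}\vare_k>n)\leq n\ee^{-h(n)}$.
\proofend

\medskip
On $G_n(\gamma)$ the trend can be eliminated from the normal equations.

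\begin{Pro}\label{reduction}
There is $\gamma_0>0$ such that the following hold on $G_n(\gamma)$ for $0<\gamma\leq\gamma_0$ and $n\geq1/\gamma$. The constants in the $O$-terms depend only on $\mu$.
\begin{itemize}
\item[(i)] If $(\alpha,\beta)=(1,0)$, then $f_n:=\halpha_n-1$ satisfies
\[
 \Big(\frac1n\sum_{k=1}^n\vare_{k-1}^2-\frac34\mu^2+O(\gamma)\Big)f_n=\frac1n\sum_{k=1}^n\vare_k\vare_{k-1}-\mu^2+O(\gamma).
\]
\item[(ii)] If $(\alpha,\beta)=(0,1)$, then, with $D_k:=X_k-X_{k-1}$, $f_n:=(\halpha_n-\hbeta_n+1)/2$ satisfies
\[
 \Big(\sum_{k=1}^nD_{k-1}^2+O(n)\Big)f_n=\sum_{k=1}^n\vare_kD_{k-1}+O(n).
\]
\end{itemize}
In both cases $\halpha_n+\hbeta_n-1=O((1+|f_n|)/n)$.
\end{Pro}

\noindent{\bf Proof.}
All sums run over $1\leq k\leq n$. Any minimizer $(f,g)$ of $\sum(\vare_k-\mu-fx_k-gy_k)^2$ solves the normal equations. If $B:=\sum y_k^2>0$, these can be written as
\begin{equation}\label{normal}
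 \Big(\sum x_k^2-\frac{C^2}{B}\Big)f=\sum(\vare_k-\mu)x_k-\frac{CL}{B},\qquad g=\frac{L-Cf}{B},
\end{equation}
where $C:=\sum x_ky_k$ and $L:=\sum(\vare_k-\mu)y_k$. We will have $y_k=Y_{k-2}$ or $y_k=Y_{k-1}$, so $B=(\mu^2/3+O(\gamma))n^3$ on $G_n(\gamma)$. On this event, summation by parts gives
\begin{equation}\label{Abel}
 \Big|\sum_{k=1}^m(\vare_k-\mu)z_k\Big|\leq2\gamma nz_m\qquad\text{if $m\leq n$ and $0\leq z_1\leq\dots\leq z_m$.}
\end{equation}
Hence $L=O(\gamma n^2)$.

In case (i) we have $X_k=Y_k$. The CLS problem has the above form with $x_k=\vare_{k-1}$, $y_k=Y_{k-2}$, $f=f_n$ and $g=\halpha_n+\hbeta_n-1$. By \eqref{Abel}, $C=(\mu^2/2+O(\gamma))n^2$. Also $\sum x_k=(\mu+O(\gamma))n$.

In case (ii) we have $X_k+X_{k-1}=Y_k$. The CLS problem has the above form with $x_k=D_{k-1}$, $y_k=Y_{k-1}$, $f=f_n$ and $g=(\halpha_n+\hbeta_n-1)/2$. Here $\sum x_k=X_{n-1}=O(n)$ and $C=\sum(X_{k-1}^2-X_{k-2}^2)=X_{n-1}^2=O(n^2)$.

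In both cases the claims follow from \eqref{normal}.
\proofend

\section{Proofs for the nonprimitive unstable case \boldmath$(1,0)$}\label{sec10}

In this section the speed is $h(\sqrt n)$. Put $\nu:=\sigma^2+\mu^2/4$ and $\Psi(u):=\tN(u)/(\nu+\tQ(u))$.

\begin{Lem}\label{10var}
We have $\tI(x)=\inf\{\|u\|_p^p:u\in\cU_+,\ \Psi(u)=x\}$ for all $x\in\RR$, and the sets $\{\tI\leq c\}$ are compact. If $p=1$, then $\tkappa(x)=1/(4+4x)$.
\end{Lem}

\noindent{\bf Proof.}
Let $x>0$. Since $\tN(u)\leq\|u\|_2\tQ(u)^{1/2}$, we have $\tkappa(x)\leq1/(4x)$. The sequence $(1,t,0,\dots)$ with small $t>0$ shows that $\tkappa(x)>0$. As a supremum of nonincreasing affine functions, $\tkappa$ is nonincreasing and convex, hence continuous. So $\tI$ is continuous and increasing on $[0,\infty)$ and tends to infinity. The equation $\Psi(u)=x$ means $\tN(u)-x\tQ(u)=\nu x$, and the formula for $\tI(x)$ follows by homogeneity. For $x\leq0$ it is clear, since $\Psi\geq0$ on $\cU_+$ and $\Psi(0)=0$.

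Now let $u\in\cU_+$, $\|u\|_1=1$, and let $j\geq1$ be such that $u_j=m:=\max_{i\geq1}u_i$. Then $u_iu_{i+1}\leq mu_i$ for $i<j$, and $u_iu_{i+1}\leq mu_{i+1}$ for $i\geq j$. Therefore
\[
 \tN(u)-x\tQ(u)\leq m(1-m)-xm^2\leq\frac1{4+4x},
\]
with equality for $u=v(x)$.
\proofend

\medskip
Let $w_i:=\vare_{n-i}/\sqrt n$ for $0\leq i<n$, and $w_i:=0$ for $i\geq n$. For $\eta>0$ let $w^\eta_i:=w_i\mathbf 1_{\{w_i>\eta\}}$.

\begin{Lem}\label{10approx}
Let $c,\theta>0$. For all sufficiently small $\eta>0$, outside a $c$-rare event,
\[
 \|w^\eta\|_p^p<c\qquad\text{and}\qquad|\halpha_n-1-\Psi(w^\eta)|\leq\theta .
\]
\end{Lem}

\noindent{\bf Proof.}
If $\|w^\eta\|_p^p\geq c$, then some $M:=\lceil c/\eta^p\rceil$ of the numbers $w_0^p,\dots,w_{n-1}^p$ have sum at least $c$. This event is $c$-rare by Lemma \ref{tails}(ii) and a union bound over at most $n^M$ sets of indices.

Let $\gamma>0$ be small. Choose $R$ such that $\vare_k':=\vare_k\mathbf 1_{\{\vare_k\leq R\}}$ satisfies $\EE(\vare_1')^2\geq\EE\vare_1^2-\gamma$ and $(\EE\vare_1')^2\geq\mu^2-\gamma$. Apply Hoeffding's inequality, treating even and odd $k$ separately in the second sum below. It shows that
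\begin{equation}\label{Hoeffding}
 \Big|\frac1n\sum_{k=1}^n(\vare_{k-1}')^2-\EE\vare_1^2\Big|\leq2\gamma,\qquad
 \Big|\frac1n\sum_{k=1}^n\vare_k'\vare_{k-1}'-\mu^2\Big|\leq2\gamma
\end{equation}
outside an event whose probability is exponentially small in $n$.

For $\eta\sqrt n>R$ write $w=w'+w''+w^\eta$, where $w'_i:=\vare'_{n-i}/\sqrt n$. The three parts have disjoint supports. By Lemma \ref{tails}(iii), for small $\eta$ we have $\|w'\|_2^2+\|w''\|_2^2\leq\EE\vare_1^2+\gamma$ outside a $c$-rare event. Together with \eqref{Hoeffding} this gives $\|w''\|_2^2\leq3\gamma$. Also $\|w^\eta\|_2\leq c^{1/p}$.

By the Cauchy--Schwarz inequality, removing $w''$ changes $\tN(w)$ by $O(\sqrt\gamma)$, with a constant depending only on $c$ and the law of $\vare_1$. The cross terms between $w'$ and $w^\eta$ sum to at most $2Rn^{-1/2}\|w^\eta\|_2^2/\eta$, which tends to $0$. Thus, for large $n$ and outside a $c$-rare event,
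\begin{align*}
 \frac1n\sum_{k=1}^n\vare_k\vare_{k-1}&=\tN(w)=\mu^2+\tN(w^\eta)+O(\sqrt\gamma),\\
 \frac1n\sum_{k=1}^n\vare_{k-1}^2&=\tQ(w)=\EE\vare_1^2+\tQ(w^\eta)+O(\gamma).
\end{align*}
Since $\EE\vare_1^2-3\mu^2/4=\nu$, Proposition \ref{reduction}(i) and Lemma \ref{LLN} give $\halpha_n-1=\Psi(w^\eta)+O(\sqrt\gamma)$. It remains to choose $\gamma$ small in terms of $c$ and $\theta$.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{10main}.}
Let $B\subset\RR$ be closed and $0<c<\inf_B\tI$. Choose $\theta>0$ smaller than the distance between $B$ and the compact set $\{\tI\leq c\}$. By Lemmas \ref{10var} and \ref{10approx}, the event $\{\halpha_n-1\in B\}$ is $c$-rare. This is the upper bound for $\halpha_n-1$.

For the lower bound, let $u\in\cU_+$, $c>\|u\|_p^p$ and $\theta>0$. Take $\eta$ as in Lemma \ref{10approx} and smaller than every nonzero $u_i$. Consider the event that $u_i\leq w_i<u_i+\gamma$ whenever $u_i>0$, and $w_i\leq\eta$ for all other $i$. By Lemma \ref{tails}(i) and $n\ee^{-h(\eta\sqrt n)}\to0$, its probability is $\exp(-(\|u\|_p^p+o(1))h(\sqrt n))$. Removing a $c$-rare event does not change this. For small $\gamma$, on what remains we have $|\halpha_n-1-\Psi(u)|\leq2\theta$. By Lemma \ref{10var}, this proves the lower bound.

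For every $c$, Lemma \ref{10approx} shows that $\halpha_n$ is bounded outside a $c$-rare event. By the last claim of Proposition \ref{reduction}, $(\halpha_n-1,\hbeta_n)$ is exponentially equivalent to $(\halpha_n-1,1-\halpha_n)$. This gives the LDP in $\RR^2$.

Finally, suppose that $G_n(\gamma)$ and \eqref{Hoeffding} hold. Since $\vare_k\geq\vare_k'\geq0$, the right-hand side in Proposition \ref{reduction}(i) is at least $-C\gamma$, and the coefficient of $f_n$ is at least $\nu-C\gamma$, where $C$ depends only on $\mu$. For small $\gamma$ this gives $\halpha_n>1-x$. Now \eqref{10inward} follows from Lemma \ref{LLN}, applied with a slightly larger $q$.
\proofend

\section{Proofs for the nonprimitive unstable case \boldmath$(0,1)$}\label{sec01}

In this section the speed is $a_n$. We treat two cases together, both under (H). In the \emph{count case}, $\vare_1$ takes values in $\ZZ_+$ and we put $\cC:=\cU_+$. In the \emph{symmetric case}, $\vare_1$ is real and symmetric and we put $\cC:=\cU$. The functions $\kappa$ and $I$ are defined by \eqref{kappa} and \eqref{rate} with $\cC$ in place of $\cU_+$.

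Let $w_i:=\vare_{n-i}/b_n$ for $0\leq i<n$, and $w_i:=0$ for $i\geq n$. Put
\[
 S_k:=\sum_{j=1}^k(-1)^j\vare_j,\qquad T_n:=\frac{N(w)}{Q(w)},
\]
with $T_n:=0$ if $Q(w)=0$. Note that $s_i(w)=(-1)^nS_{n-i}/b_n$ for $0\leq i\leq n$. We first study the variational problem, then the cost of confining $(S_k)$. From these we derive the LDP for $T_n$, and then we compare $T_n$ with the estimators.

For $u\in\cU$ write $s_i=s_i(u)$. Since $s_i-s_{i+1}=(-1)^iu_i$, telescoping and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
 N(u)=\sum_{i\geq0}s_{i+1}(s_{i+1}-s_i),\qquad|N(u)|\leq\|u\|_2\,Q(u)^{1/2}.
\end{equation}
In particular,
\begin{equation}\label{Qbound}
 F_x(u)\geq0\qquad\text{implies}\qquad Q(u)\leq\|u\|_2^2/x^2 .
\end{equation}

\begin{Lem}\label{01var}
The function $I$ is finite and continuous on $\RR$. On each half-line it increases strictly from $0$ to $\infty$ as $|x|$ grows. For $x\ne0$ and $\lambda>0$,
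\begin{equation}\label{varI}
 \inf\Big\{\|u\|_p^p+\frac{\sigma^2}{8\delta}:\ u\in\cC,\ \delta>0,\ F_x(u)\geq\lambda|x|\delta\Big\}=\lambda^{p/(p+2)}I(x).
\end{equation}
The infimum does not change if equality is required in the last constraint.
\end{Lem}

\noindent{\bf Proof.}
By \eqref{CS}, $\kappa(x)\leq1/(4|x|)$. For small $t>0$, the sequences $(1,t,0,\dots)$ and $(1,0,t,0,\dots)$ show that $\kappa(x)>0$ for $x>0$ and $x<0$, respectively. On each open half-line $\kappa$ is a supremum of nonincreasing affine functions of $|x|$, so it is continuous and nonincreasing in $|x|$. This gives the stated properties of $I$.

For given $u$, the best $\delta$ in \eqref{varI} is the one giving equality. By homogeneity the infimum therefore equals
\[
 \min_{\rho>0}\Big(\rho^p+\frac{\lambda\sigma^2|x|}{8\kappa(x)\rho^2}\Big).
\]
The minimum is attained only at $\rho^{p+2}=\lambda\sigma^2|x|/(4p\kappa(x))$, and its value is $(1+p/2)\rho^p$.
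\proofend

\begin{Lem}\label{explicit}
Let $p=1$. For $x>0$ we have $\kappa(x)=1/(4+4x)$ in both cases. For $y>0$ we have $\kappa(-y)=r(y)/2$ in the count case and $\kappa(-y)=r(y/2)/2$ in the symmetric case. In the count case, every maximizing sequence in \eqref{kappa} converges coordinatewise to $v(x)$.
\end{Lem}

\noindent{\bf Proof.}
Let $u\in\cC$ with $\|u\|_1=1$, so that $|s_i|\leq1$ for all $i$.

\emph{Positive arguments.} Put $m_i:=\max_{j\geq i}|s_j|$ for $i\geq1$, and $m:=m_0:=m_1$. We claim that
\begin{equation}\label{step}
 s_{i+1}(s_{i+1}-s_i)\leq m\big(|u_i|-(m_i-m_{i+1})\big),\qquad i\geq0 .
\end{equation}
This is clear if $m_i=m_{i+1}$. Otherwise $i\geq1$ and $0<m_i-m_{i+1}\leq|s_i|-|s_{i+1}|$. If $s_is_{i+1}\geq0$, the left side of \eqref{step} is nonpositive and the right side is nonnegative. If $s_is_{i+1}<0$, then $|u_i|=|s_i|+|s_{i+1}|$. The left side is then at most $2m|s_{i+1}|$, and the right side is at least $2m|s_{i+1}|$.

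Summing \eqref{step} gives $N(u)\leq m(1-m)$. Since $Q(u)\geq m^2$,
\[
 F_x(u)\leq m-(1+x)m^2-x\big(Q(u)-m^2\big)\leq\frac1{4+4x},
\]
with equality for $u=v(x)$.

Along a maximizing sequence we must have $m\to m_*:=1/(2+2x)$, $Q(u)-m^2\to0$ and $N(u)\to m_*(1-m_*)$. Let $j\geq1$ be an index with $|s_j|=m$. Then $\sum_{i\geq1,\,i\ne j}s_i^2\to0$, so \eqref{CS} gives $N(u)=s_j(s_j-s_{j-1})+o(1)$. If $j\geq2$ along a subsequence, then $N(u)\to m_*^2$ along it, which is impossible as $m_*<1/2$. So eventually $j=1$, and $|u_1|\to m_*$, $\liminf|u_0|\geq1-m_*$. In the count case, $\|u\|_1=1$ now forces $u\to v(x)$.

\emph{Negative arguments.} The number $r=r(y)$ satisfies $r+1/r=2+4y$. Hence, for all $a,z\in\RR$,
\begin{equation}\label{square}
 (a-z)^2+4yz^2=(1-r)(a^2-z^2)+r(a-z/r)^2 .
\end{equation}
Write $2F_{-y}(u)=s_0^2-H(u)$, where $H(u):=\sum_{i\geq0}\big((s_i-s_{i+1})^2+2ys_{i+1}^2\big)$.

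In the symmetric case, apply \eqref{square} with $y/2$ in place of $y$ to each term of $H(u)$. This gives $2F_{-y}(u)\leq r(y/2)s_0^2\leq r(y/2)$. Equality holds for the summable sequence with $s_i=r(y/2)^i$, and its normalized truncations show that the bound is sharp on $\cU$.

In the count case we group the terms in pairs. For $j\geq0$ put $(a,z,b):=(s_{2j},s_{2j+1},s_{2j+2})$ and
\[
 \Delta_j:=(a-z)^2+(z-b)^2+2y(z^2+b^2)-(1-r)(a^2-b^2).
\]
Since $u\geq0$, we have $z\leq\min(a,b)$. We check that $\Delta_j\geq0$. If $|z|\leq|b|$, then \eqref{square} gives
\[
 (a-z)^2+2y(z^2+b^2)\geq(1-r)(a^2-z^2)\geq(1-r)(a^2-b^2).
\]
If $|z|>|b|$, then $z<0$. For $a>0$ it suffices to note that $(a-z)^2\geq a^2$. For $a\leq0$ we have $a^2\leq z^2$, and \eqref{square} applied to the pair $(z,b)$ gives
\[
 (z-b)^2+2y(z^2+b^2)\geq(1-r)(z^2-b^2)\geq(1-r)(a^2-b^2).
\]
Summing over $j$, we obtain $H(u)\geq(1-r)s_0^2$ for all $u\in\cU_+$. More precisely,
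\[
 2F_{-y}(u)=rs_0^2-\sum_{j\geq0}\Delta_j\leq r .
\]
For $v(-y)$ we have $s_{2j}=r^j$ and $s_{2j+1}=r^{j+1}$, so every $\Delta_j$ vanishes. Its normalized truncations show that $\kappa(-y)=r/2$.

Along a maximizing sequence, $|s_0|\to1$, $H(u)\to1-r$, and each $\Delta_j\to0$. Suppose that $s_0\to-1$ along a subsequence. Then $u_0\to0$ and $s_1\to-1$. The bound on $H$, applied to $(u_1,u_2,\dots)$, gives $H(u)\geq(2y+1-r)s_1^2$, a contradiction. Thus $s_0\to1$, which means $\sum_ju_{2j+1}\to0$. By \eqref{square}, $\Delta_j=r(s_{2j}-s_{2j+2}/r)^2+o(1)$. Induction gives $s_{2j}\to r^j$, so $u\to v(-y)$ coordinatewise.
\proofend

\medskip
The next two lemmas give the cost of confinement. Put $K_n:=b_n/\sqrt n$, so that $K_n\to\infty$ and $n/K_n^2=a_n$. For fixed $T>0$ we cut time into blocks of even length $m_n:=2\lceil TK_n^2/2\rceil$. The $j$th block uses the innovations with indices $jm_n+1,\dots,(j+1)m_n$. The increments of $(S_k)$ over different blocks are i.i.d., and $n/m_n\sim a_n/T$. The variables $\vare_{2j}-\vare_{2j-1}$ are i.i.d.\ and centered with variance $2\sigma^2$, and $\max_{k\leq m_n}|\vare_k|/K_n\to0$ in probability. So by Donsker's theorem
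\begin{equation}\label{Donsker}
 \big(S_{\lfloor m_nt/T\rfloor}/K_n\big)_{t\in[0,T]}\quad\text{converges in law to}\quad(\sigma\cW_t)_{t\in[0,T]},
\end{equation}
where $\cW$ is a standard Wiener process. For $\eta>0$ let
\[
 \delta_n(\eta):=\sum_{i\geq1}\min\big(s_i(w)^2,\eta^2\big)=\frac1{b_n^2}\sum_{k=0}^{n-1}\min(S_k^2,\eta^2b_n^2).
\]

\begin{Lem}\label{upper}
Let $c,\eta>0$ and $M\in\NN$. The event that
\[
 \sum_{k\in A}\Big|\frac{\vare_k}{b_n}\Big|^p+\frac{\sigma^2}{8\delta_n(\eta)}\geq c
\]
for some $A\subset\{1,\dots,n\}$ with at most $M$ elements is $c$-rare. Here $1/0:=\infty$.
\end{Lem}

\noindent{\bf Proof.}
Fix $\theta>0$ and put $\omega:=\sigma\sqrt{2\theta}$. The Cameron--Martin formula \cite[Chapter XI, Corollary 1.8]{RY} states that
\[
 \EE\exp\Big(-\theta\int_0^T(z+\sigma\cW_t)^2\,\dd t\Big)
 =\frac{\exp\big(-z^2\omega\tanh(\omega T)/(2\sigma^2)\big)}{\sqrt{\cosh(\omega T)}} .
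\]
This is at most $\sqrt2\,\ee^{-\omega T/2}$ for every $z\in\RR$. Put
\[
 \varphi_n:=\sup_{z\in\RR}\EE\exp\Big(-\frac{\theta}{K_n^2}\sum_{k=0}^{m_n-1}\min\big((z+S_k/K_n)^2,\eta^2n\big)\Big).
\]
Then $\limsup_n\varphi_n\leq\sqrt2\,\ee^{-\omega T/2}$. Indeed, take near-maximizers $z_n$ and pass to a subsequence converging in $[-\infty,\infty]$. By \eqref{Donsker}, the expectations converge to the Wiener expectation above if the limit is finite, and to $0$ otherwise.

Fix $A$, and note that $a_n\delta_n(\eta)=K_n^{-2}\sum_{k<n}\min((S_k/K_n)^2,\eta^2n)$. At least $\lfloor n/m_n\rfloor-M$ complete blocks use no index of $A$. Conditioning block by block, and bounding the factors of the other blocks by $1$, we get
\[
 \EE\big(\ee^{-\theta a_n\delta_n(\eta)}\,\big|\,\vare_k,\,k\in A\big)\leq\varphi_n^{\lfloor n/m_n\rfloor-M}.
\]
Since $T$ is arbitrary, the left side is at most $\exp(-(\omega/2-o(1))a_n)$, where the $o(1)$ is deterministic and independent of $A$. For $\delta>0$, Markov's inequality with $\theta=\sigma^2/(8\delta^2)$ yields
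\begin{equation}\label{smallball}
 \PP\big(\delta_n(\eta)\leq\delta\,\big|\,\vare_k,\,k\in A\big)\leq\exp\Big(-\Big(\frac{\sigma^2}{8\delta}-o(1)\Big)a_n\Big).
\end{equation}

Let $L\in\NN$. For fixed $A$, the event of the lemma is covered by the events
\[
 \Big\{\sum_{k\in A}\Big|\frac{\vare_k}{b_n}\Big|^p\geq\frac{jc}{L},\quad\frac{\sigma^2}{8\delta_n(\eta)}\geq\frac{(L-1-j)c}{L}\Big\},\qquad0\leq j<L .
\]
By \eqref{smallball} and Lemma \ref{tails}(ii), each has probability at most $\exp(-(c-c/L-o(1))a_n)$, uniformly in $A$. There are at most $(n+1)^M=\ee^{o(a_n)}$ sets $A$. Let $L\to\infty$.
\proofend

\begin{Lem}\label{lower}
Let $\delta,\gamma>0$ and $\ell\in\NN$, and let $E_n$ be the event
\[
 \Big|\frac1{b_n^2}\sum_{k=0}^{n-\ell}S_k^2-\delta\Big|\leq2\gamma,\qquad|S_{n-\ell}|\leq\gamma b_n,\qquad\sum_{k=1}^{n-\ell}\vare_k^2\leq\gamma b_n^2 .
\]
Then $\liminf_na_n^{-1}\log\PP(E_n)\geq-\sigma^2/(8\delta)$.
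\end{Lem}

\noindent{\bf Proof.}
Let $\cZ$ be the coordinate process on the continuous functions on $[0,T]$, and consider the open set
\[
 \Gamma:=\Big\{\Big|\frac1T\int_0^T\cZ_t^2\,\dd t-\delta\Big|<\gamma,\ |\cZ_T|<1\Big\}.
\]
Let $P_z$ be the law of $z+\sigma\cW$. Let $P_z'$ be the law of the Ornstein--Uhlenbeck process $\dd\cZ_t=-\omega\cZ_t\,\dd t+\sigma\,\dd\cW_t$, $\cZ_0=z$, where $\omega:=\sigma^2/(2\delta)$. This process is ergodic with stationary law $\mathcal N(0,\delta)$, and it depends on $z$ only through the additive term $z\ee^{-\omega t}$. Hence $\inf_{|z|\leq1}P_z'(\Gamma)$ stays bounded away from $0$ as $T\to\infty$. By Girsanov's theorem and It\^o's formula,
\[
 \frac{\dd P_z}{\dd P_z'}=\exp\Big(\frac{\omega(\cZ_T^2-z^2)}{2\sigma^2}-\frac{\omega T}{2}+\frac{\omega^2}{2\sigma^2}\int_0^T\cZ_t^2\,\dd t\Big).
\]
Therefore, for large $T$ and a constant $C$ independent of $T$,
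\begin{equation}\label{blockprob}
 \inf_{|z|\leq1}P_z(\Gamma)\geq\exp\Big(-C-T\Big(\frac{\sigma^2}{8\delta}+\frac{\sigma^2\gamma}{8\delta^2}\Big)\Big).
\end{equation}

Call the $j$th block \emph{good} if
\[
 \Big|\frac1{m_nK_n^2}\sum_{k=0}^{m_n-1}S_{jm_n+k}^2-\delta\Big|<\gamma,\qquad
 |S_{(j+1)m_n}|<K_n,\qquad\sum_{k=1}^{m_n}\vare_{jm_n+k}^2\leq2m_n\EE\vare_1^2 .
\]
Let $\pi_n$ be the infimum of the probability of this over starting values $S_{jm_n}\in[-K_n,K_n]$. The third condition holds with probability tending to $1$. By \eqref{Donsker} and the portmanteau theorem, applied along convergent sequences of rescaled starting values, $\liminf_n\pi_n$ is at least the right side of \eqref{blockprob}.

The first $\lceil n/m_n\rceil$ blocks are all good with probability at least $\pi_n^{\lceil n/m_n\rceil}$. For large $n$ this event implies $E_n$. Indeed, the first condition in $E_n$ follows from $nK_n^2=b_n^2$ and $m_n=o(n)$. Inside a good block, the Cauchy--Schwarz inequality gives $|S_k|\leq K_n+O(m_n)=O(b_n^2/n)=o(b_n)$. Finally, $\sum_{k\leq n}\vare_k^2=O(n)=o(b_n^2)$.

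Letting $n\to\infty$ and then $T\to\infty$ gives the lower bound $-\sigma^2/(8\delta)-\sigma^2\gamma/(8\delta^2)$. Since $E_n$ shrinks as $\gamma$ decreases, the last term can be dropped.
\proofend

\medskip
The main step splits the path into a confined part and a part with a bounded number of nonzero increments. We do this by shrinking the \emph{positions} of the walk towards zero. This preserves the signs of the increments.

\begin{Pro}\label{key}
Let $x\ne0$, $c>0$ and $\gamma\in(0,1)$. Outside a $c$-rare event, $T_n/x\geq1$ implies that there exist $u\in\cC$ and $\delta>0$ with
\[
 \sup_i|u_i-w_i|\leq\gamma,\qquad\|u\|_p^p+\frac{\sigma^2}{8\delta}<c,\qquad F_x(u)\geq(1-\gamma)|x|\delta .
\]
\end{Pro}

\noindent{\bf Proof.}
Put $\gamma':=\gamma|x|\sigma^2/(16c)$. By Lemma \ref{tails}(iv) with $t_n=b_n$, there are $R,\eta>0$ such that, outside a $c$-rare event,
\begin{equation}\label{good}
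 \|w\|_2\leq R,\qquad\sum_i|w_i|\min(|w_i|,2\eta)\leq\gamma'.
\end{equation}
Decreasing $\eta$, we may assume that $2\eta\leq\gamma$ and $\eta R(1+1/|x|)\leq\gamma'$. Put $M:=\lceil1+2R^2/(x\eta)^2\rceil$, and discard also the event of Lemma \ref{upper}.

Suppose that $T_n/x\geq1$. Then $F_x(w)\geq0$. By \eqref{Qbound}, $Q(w)\leq R^2/x^2$, and so
\[
 |s_0(w)|\leq|w_0|+|s_1(w)|\leq R(1+1/|x|).
\]
Let $\tau(z):=\sgn(z)\max(|z|-\eta,0)$, and define
\[
 u_i:=(-1)^i\big(\tau(s_i(w))-\tau(s_{i+1}(w))\big),\qquad\delta:=\delta_n(\eta).
\]
Then $s_i(u)=\tau(s_i(w))$. As $\tau$ is nondecreasing and $1$-Lipschitz, $u_i$ lies between $0$ and $w_i$. In particular $u\in\cC$. As $|z-\tau(z)|\leq\eta$, we also have $|w_i-u_i|\leq\min(|w_i|,2\eta)\leq\gamma$.

If $u_i\ne0$, then $|s_i(w)|>\eta$ or $|s_{i+1}(w)|>\eta$. So $u$ has at most $1+2Q(w)/\eta^2\leq M$ nonzero terms. Since the event of Lemma \ref{upper} does not occur, the choice $A=\{n-i:u_i\ne0\}$ gives $\|u\|_p^p+\sigma^2/(8\delta)<c$. In particular $\delta>\sigma^2/(8c)$, so $2\gamma'\leq\gamma|x|\delta$.

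From $z^2\geq\tau(z)^2+\min(z^2,\eta^2)$ we get $Q(w)\geq Q(u)+\delta$. By the definition of $N$ and \eqref{good},
\[
 |N(w)-N(u)|\leq\sum_i|w_i|\,|w_i-u_i|+\eta|s_0(w)|\leq2\gamma'.
\]
Hence $F_x(u)\geq F_x(w)+|x|\delta-2\gamma'\geq(1-\gamma)|x|\delta$.
\proofend

\begin{Pro}\label{TLDP}
In both cases, $T_n$ satisfies the LDP with speed $a_n$ and good rate function $I$.
\end{Pro}

\noindent{\bf Proof.}
Let $x\ne0$ and $0<c<I(x)$. Choose $\gamma$ with $(1-\gamma)^{p/(p+2)}I(x)>c$. By \eqref{varI}, no pair $(u,\delta)$ has the properties listed in Proposition \ref{key}. So $\{T_n/x\geq1\}$ is $c$-rare. A closed set not containing $0$ is covered by at most two half-lines $\{t:t/x\geq1\}$ whose endpoints $x$ belong to the set. This proves the upper bound.

For the lower bound, let $x\neq0$, and take $u\in\cC$ and $\delta>0$ with $F_x(u)=|x|\delta$. This means $N(u)=x(Q(u)+\delta)$. Choose $\ell\in\NN$ with $u_i=0$ for $i\geq\ell$. By Lemma \ref{tails}(i), the event $\{|w_i-u_i|\leq\gamma\text{ for all }i<\ell\}$ has probability at least $\exp(-(\|u\|_p^p+o(1))a_n)$. In the symmetric case, prescribing the signs costs at most a factor $2^{-\ell}$. This event is independent of the event $E_n$ of Lemma \ref{lower}. On their intersection,
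\[
 s_i(w)=s_i(u)+O(\gamma)\quad(i<\ell),\qquad\sum_{i\geq\ell}s_i(w)^2=\delta+O(\gamma),\qquad\|w\|_2^2=\|u\|_2^2+O(\gamma),
\]
with constants depending only on $u$ and $\ell$. So $T_n=x+O(\gamma)$ there, for small $\gamma$. Hence every neighborhood $B$ of $x$ satisfies
\[
 \liminf_{n\to\infty}a_n^{-1}\log\PP(T_n\in B)\geq-\|u\|_p^p-\frac{\sigma^2}{8\delta}.
\]
By Lemma \ref{01var}, the right side can be replaced by $-I(x)$. The bound at $x=0$ follows from the continuity of $I$.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{01main}.}
Here $X_k=X_{k-2}+\vare_k$, so $D_k=\vare_k-D_{k-1}$ and $D_k=(-1)^kS_k$. Summing the identity $D_k^2-D_{k-1}^2=\vare_k^2-2\vare_kD_{k-1}$, we get
\[
 \sum_{k=1}^n\vare_kD_{k-1}=b_n^2N(w),\qquad\text{and also}\qquad\sum_{k=1}^nD_{k-1}^2=b_n^2Q(w).
\]
Fix $c>0$. By Lemmas \ref{tails}(iv), \ref{LLN} and \ref{upper}, there is $R$ such that, outside a $c$-rare event, $G_n(\gamma_0)$ holds, $\|w\|_2\leq R$, and $Q(w)\geq\delta_n(1)>\sigma^2/(8c)$. Then $|T_n|\leq R\sqrt{8c}/\sigma$ by \eqref{CS}. Since $n=o(b_n^2)$, Proposition \ref{reduction}(ii) gives, uniformly outside this event,
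\[
 f_n=\frac{N(w)+o(1)}{Q(w)+o(1)}=T_n+o(1),\qquad\halpha_n+\hbeta_n-1=O(1/n).
\]
As $c$ is arbitrary, $(\halpha_n,\hbeta_n-1)$ is exponentially equivalent to $(T_n,-T_n)$. Proposition \ref{TLDP} yields the LDP, and Lemma \ref{explicit} yields the formulas for $p=1$.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{shape}.}
By Theorem \ref{01main} and Lemma \ref{01var}, $\PP(\halpha_n/x\geq1)=\exp(-(I(x)+o(1))a_n)$. Let $\gamma\in(0,1/2)$, $x':=(1-\gamma)x$ and $c:=I(x)+\gamma$. Given $\halpha_n/x\geq1$, every $c$-rare event has conditional probability tending to $0$. By the exponential equivalence just proved, $T_n/x'\geq1$ with conditional probability tending to $1$. By Proposition \ref{key}, with conditional probability tending to $1$ there are $u\in\cU_+$ and $\delta>0$ such that $\sup_i|u_i-w_i|\leq\gamma$ and
\begin{equation}\label{nearopt}
 \|u\|_1+\frac{\sigma^2}{8\delta}<I(x)+\gamma,\qquad F_{x'}(u)\geq(1-\gamma)^2|x|\delta .
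\end{equation}

It remains to show that $u\to\frac23I(x)v(x)$ coordinatewise along any deterministic sequence of triples $(\gamma,u,\delta)$ that satisfy \eqref{nearopt} with $\gamma\to0$. Along such a sequence, $\rho:=\|u\|_1$ is bounded and $\delta$ is bounded away from $0$. By \eqref{Qbound}, $Q(u)$ is bounded too. Hence
\[
 F_x(u)=F_{x'}(u)-\gamma|x|Q(u)\geq(1-o(1))|x|\delta,
\]
and therefore
\[
 \rho+\frac{\sigma^2|x|}{8\rho^2F_x(u/\rho)}\leq I(x)+o(1),\qquad0<F_x(u/\rho)\leq\kappa(x).
\]
The function $\rho\mapsto\rho+\sigma^2|x|/(8\rho^2\kappa(x))$ has minimum $I(x)$, attained only at $\frac23I(x)$. It follows that $\rho\to\frac23I(x)$ and $F_x(u/\rho)\to\kappa(x)$. By Lemma \ref{explicit}, $u/\rho\to v(x)$ coordinatewise.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{DF}.}
By symmetry, $(Z_k)_{k\geq0}$ and $(S_k)_{k\geq0}$ have the same law. By \eqref{CS},
\[
 \frac{\sum_{k=1}^nS_{k-1}(S_k-S_{k-1})}{\sum_{k=1}^nS_{k-1}^2}=-\frac{N(w)}{Q(w)}
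\]
whenever the denominator is nonzero. So $\widehat\varrho_n-1$ has the law of $-T_n$. The theorem now follows from the symmetric case of Proposition \ref{TLDP} and Lemma \ref{explicit}, since $1/r(x/2)=1+x+\sqrt{x^2+2x}$ for $x>0$.
\proofend

\begin{thebibliography}{99}

\bibitem{AA} M. A. Al-Osh and A. A. Alzaid, First-order integer-valued autoregressive (INAR(1)) process. \emph{J. Time Ser. Anal.} 8 (1987), 261--275.

\bibitem{BIP1} M. Barczy, M. Isp\'any and G. Pap, Asymptotic behavior of CLS estimator of autoregressive parameter for nonprimitive unstable INAR(2) models. arXiv:1006.4641 (2010).

\bibitem{BIP2} M. Barczy, M. Isp\'any and G. Pap, Asymptotic behavior of conditional least squares estimators for unstable integer-valued autoregressive models of order 2. \emph{Scand. J. Stat.} 41 (2014), 866--892.

\bibitem{Ber} B. Bercu, On large deviations in the Gaussian autoregressive process: stable, unstable and explosive cases. \emph{Bernoulli} 7 (2001), 299--316.

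\bibitem{BCS} B. Bercu, L. Coutin and N. Savy, Sharp large deviations for the non-stationary Ornstein--Uhlenbeck process. \emph{Stochastic Process. Appl.} 122 (2012), 3393--3424.

\bibitem{BGR} B. Bercu, F. Gamboa and A. Rouault, Large deviations for quadratic forms of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 71 (1997), 75--90.

\bibitem{BR} B. Bercu and A. Richou, Large deviations and concentration inequalities for the Ornstein--Uhlenbeck process without tears. arXiv:1602.02092 (2016).

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BC} C. Bordenave and P. Caputo, A large deviation principle for Wigner matrices without Gaussian tails. \emph{Ann. Probab.} 42 (2014), 2454--2496.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

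\bibitem{DL} J. G. Du and Y. Li, The integer-valued autoregressive (INAR($p$)) model. \emph{J. Time Ser. Anal.} 12 (1991), 129--142.

\bibitem{GKS} N. Gantert, W. K\"onig and Z. Shi, Annealed deviations of random walk in random scenery. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43 (2007), 47--76.

\bibitem{LI} Y. Lu and M. Isp\'any, Consistent intercept estimation and inference for unit-root INAR(2) processes. arXiv:2609.23339 (2026).

\bibitem{McK} E. McKenzie, Some simple models for discrete variate time series. \emph{Water Resources Bulletin} 21 (1985), 645--650.

\bibitem{MWY} Y. Miao, Y. Wang and G. Yang, Moderate deviations principle for empirical covariance from a unit root. arXiv:1207.4031 (2012).

\bibitem{Mog} A. A. Mogul'skii, Small deviations in a space of trajectories. \emph{Theory Probab. Appl.} 19 (1974), 726--736.

\bibitem{Nag} A. V. Nagaev, Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I. \emph{Theory Probab. Appl.} 14 (1969), 51--64.

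\bibitem{Pro} F. Pro\"{\i}a, Moderate deviations in a class of stable but nearly unstable processes. arXiv:1905.02618 (2019).

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.

\bibitem{Wor} J. Worms, Moderate deviations for stable Markov chains and regression models. \emph{Electron. J. Probab.} 4 (1999), no.~8, 1--28.

\end{thebibliography}

\end{document}
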